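# A Coverage Law for Coupled Representation Learning with Kernel Encoders

Claude

*Autonomous unpublished manuscript*

**Abstract**

In coupled representation learning, agents drift toward data that the current encoder represents well, and Oja's rule trains the encoder on what they observe. We determine how much of a $d$-dimensional data manifold this loop covers when the encoder consists of $m$ nonlinear features from a Sobolev kernel of smoothness $\nu$. There is a transition at inverse temperature $\beta\asymp m^{2\nu/d}$. Below it, every stable equilibrium covers the whole manifold and reconstructs every point at the optimal rate. Above it, every stable equilibrium condenses: the agents' territory consists of $\Theta(m)$ cells of radius $\beta^{-1/(2\nu)}$, and their median error is $\Theta(1/\beta)$ whatever the rank. For $\nu<1$, which includes the Laplace kernel and deep ReLU tangent kernels, every stable equilibrium also attains the maximal partition function up to a constant factor. These statements need no spectral gap, and they describe the averaged flow at large width from almost every initialization.

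## 1 Introduction

A learner that selects its own observations can fit everything it sees while seeing very little. Li et al. [1] propose a model of such a learner. Agents diffuse over a data manifold in the potential $U_{\mathbf W}(x)=-\frac12\|\mathbf W\Phi(x)\|^2$, and Oja's subspace rule updates $\mathbf W$ from their observations. The aim is to obtain global structure from local sampling and local plasticity. However, their alignment theorem freezes the potential, their Lyapunov identity for the feedback loop omits the diffusion, and they leave nonlinear encoders open.

Once the loop is closed, alignment with a principal subspace does not by itself certify anything global, since the covariance belongs to whichever region the agents have settled in. The question behind the model is therefore: *How much of the manifold does the closed loop learn?*

We answer it for encoders drawn from a reproducing kernel Hilbert space of Sobolev type. Existing analyses of Oja's rule, including its kernel and Markovian versions, take the data law as given [2, 3, 4]. Performative prediction lets the law depend on the model [5, 6], and repeated retraining can amplify disparities among finitely many groups [7]. The objective that our loop ascends is a kernel form of maximum correntropy PCA [8]. Inequalities for orthonormal functions [9], including recent ones of Moser–Trudinger type [10, 11], bound the global maximum of related functionals. They do not describe the local maxima at which learning stops, and we know of no earlier result that does so here.

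We prove three statements, uniformly in the rank, the temperature and the stable equilibrium.

- **Thermal precision.** Stability forces the error on most of the agents' own observations to be $O(1/\beta)$, however small the rank is.
- **Local-to-global coverage.** If half of the agents have error below a small multiple of $1/\beta$, then the encoder is accurate on the entire manifold.
- **The coverage law.** The agents' territory meets a fraction of order $\min\{1,\,m\beta^{-d/(2\nu)}\}$ of the manifold's cells.

Several tools are borrowed. Our stability inequality resembles the splitting criterion of deterministic annealing [12]. Gram matrix bounds and sampling inequalities are standard in kernel approximation [13, 14], and counting dimensions cell by cell goes back to Birman and Solomyak [15].

## 2 Problem Formulation: From Finite Swarms to Stable Representations

### 2.1 Geometric Substrate and Nonlinear Encoders

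Let $\mathcal M$ be a closed connected Riemannian manifold of dimension $d$, with normalized volume $\mu$. Let $K$ be a kernel on $\mathcal M$ with reproducing kernel Hilbert space $\mathcal H$. Put $\Phi(x)=K(x,\cdot)$, so that $f(x)=\langle f,\Phi(x)\rangle$. We assume that, for some $\nu>0$,

$$K(x,x)=1,\qquad \mathcal H=H^{\nu+d/2}(\mathcal M)\ \text{ with equivalent norms}.\tag{1}$$

This holds for a Matérn kernel of smoothness $\nu$ restricted to any smooth closed submanifold of Euclidean space [16]. The Laplace kernel has $\nu=\frac12$, as does the normalized tangent kernel of a deep ReLU network on a sphere [17]. Throughout, $p=d/(2\nu)$, and the constants $c,C>0$ depend only on $\mathcal M$ and $K$.

An encoder of rank $m$ is an orthonormal family $f_1,\dots,f_m\in\mathcal H$. Let $P$ be the orthogonal projection onto its span. The reconstruction error is

$$E(x)=\|(I-P)\Phi(x)\|^2=1-\sum_i f_i(x)^2 .$$

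The potential of [1] equals $E/2$ up to a constant. At inverse temperature $\beta>0$ the agents therefore equilibrate to

$$d\pi=Z(P)^{-1}e^{-\beta E/2}\,d\mu,\qquad Z(P)=\int e^{-\beta E/2}\,d\mu .$$

Rotating a unit vector $f\in\operatorname{Ran}P$ through an angle $\theta$ toward a unit vector $h\in\ker P$ multiplies $Z$ by

$$1+\beta\theta\int fh\,d\pi+\frac{\beta\theta^2}{2}\int\big(h^2-f^2+\beta f^2h^2\big)\,d\pi+O(\theta^3).\tag{2}$$

**Definition (Stable Representation).** *The projection $P$ is stable if, for all such $f$ and $h$,*

$$\int fh\,d\pi=0,\qquad \beta\int f^2h^2\,d\pi\le\int f^2\,d\pi-\int h^2\,d\pi.\tag{3}$$

Every local maximum of $Z$ is stable.

### 2.2 The Closed-Loop Averaged Flow

A finite model consists of a continuous feature map $\Phi_n:\mathcal M\to\mathbb R^n$ and a symmetric probability measure $\Gamma_n$ on $\mathcal M\times\mathcal M$. For $\mathbf W\in\mathbb R^{m\times n}$, let $\pi_{\mathbf W}$ be either marginal of the probability measure

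$$d\widehat\pi_{\mathbf W}\propto\exp\Big(\tfrac\beta4\|\mathbf W\Phi_n(x)\|^2+\tfrac\beta4\|\mathbf W\Phi_n(y)\|^2\Big)\,d\Gamma_n(x,y).\tag{4}$$

This includes both samplers of [1]. The Langevin diffusion corresponds to $\Gamma_n=\mu_\Delta$, the law of $(X,X)$ with $X\sim\mu$. The graph walk corresponds to the uniform measure on ordered edges [1, Lemma 2].

With $\Sigma_{\mathbf W}=\int\Phi_n\Phi_n^T\,d\pi_{\mathbf W}$, the averaged flow with feedback is

$$\dot{\mathbf W}=\mathbf W\Sigma_{\mathbf W}-\mathbf W\Sigma_{\mathbf W}\mathbf W^T\mathbf W .\tag{5}$$

Call a sequence of finite models *consistent* if $\Phi_n(x)\cdot\Phi_n(y)\to K(x,y)$ uniformly and $\Gamma_n\to\mu_\Delta$ weakly. Random Fourier features [18] with the Langevin sampler are an example.

**Theorem 1 (Selection of Stable Representations).** *Fix $m$, $\beta$ and a consistent sequence with $n>m$. For each $n$, the flow (5) converges from every row-orthonormal initial condition outside a null set. Choose any limits $\mathbf W_n$ obtained from outside these null sets. Then every subsequence has a further subsequence along which*

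$$1-\|\mathbf W_n\Phi_n\|^2\to E\ \text{ uniformly},\qquad \pi_{\mathbf W_n}\to\pi\ \text{ weakly},$$

*where $E$ and $\pi$ belong to a stable representation of rank $m$.*

**Proof Outline (Full proof in Appendix A).** The flow is an analytic gradient flow, so standard results give convergence and avoidance of strict saddles. The second-order condition survives the limit.

**Implication.** It remains to describe all stable representations, which is the main work.

## 3 Representation Dynamics: Precision and Propagation

### 3.1 Stability Forces Thermal Precision

**Theorem 2 (Thermal Precision).** *Every stable representation of rank $m$ satisfies*

$$\int E\,d\pi\le Cm^{-2\nu/d},\qquad \pi\{E\ge t\}\le\frac{C}{\beta t}\quad(t>0).$$

**Proof Outline (Full proof in Appendix B.3).** Suppose the error is about $t$ on part of a ball of radius about $t^{1/(2\nu)}$. A bounded number of discarded directions $h$ account for that error. At a larger scale, the encoder already reproduces a bump function, which gives a localized retained direction $f$. Testing (3) on these pairs bounds the number of agents that can stay there.

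### 3.2 Local Accuracy Forces Global Coverage

**Theorem 3 (Local-to-Global Coverage).** *There is a constant $\eta\in(0,1)$ such that every stable representation with $\pi\{\beta E\le\eta\}\ge\frac12$ satisfies*

$$\sup_{\mathcal M}E\le\min\{1/\beta,\ Cm^{-2\nu/d}\}.$$

**Proof Outline (Full proof in Appendix B.4).** A very accurate region forces the encoder to retain a feature of very small variance. Every discarded feature has smaller variance still. Discarded features are therefore small on any well-populated ball, and hence on the ball of twice the radius. The larger ball is then well populated too, and the argument repeats.

**Implication.** The hypothesis concerns only the errors that the agents observe. At equilibrium they can use their own data to certify that no region has been missed.

## 4 The Coverage Law

Call a ball of radius $\beta^{-1/(2\nu)}$ a *thermal cell*. For $\beta\ge1$, it takes on the order of $\beta^p$ cells to cover $\mathcal M$. Put

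$$\beta_m=m^{2\nu/d},\qquad \delta=\frac1{\max\{\beta,\beta_m\}},\qquad v=m\delta^p=\min\{1,\ m\beta^{-p}\}.$$

**Theorem 4 (Coverage Law).** *Assume (1). There are constants $c,C,T>0$ such that the following hold for every $m\ge1$, every $\beta>0$ and every stable representation of rank $m$.*

**(a) Coverage.** *If $\beta\le c\beta_m$, then*

$$\sup E\le \frac C{\beta_m},\qquad \sup\Big|\log\frac{d\pi}{d\mu}\Big|\le \frac{C\beta}{\beta_m}.$$

*Moreover, $\int E\,d\mu$ is at most $e^{C\beta/\beta_m}$ times the error of rank-$m$ kernel PCA on $\mu$.*

**(b) Condensation.** *We have $\pi\{E\ge c\delta\}\ge\frac12$. For every $t\ge1$,*

$$\pi\{E\le t\delta\}\ge1-\frac Ct,\qquad \mu\{E\le t\delta\}\le Cvt^p .$$

**(c) Territory.** *If $\beta\ge1$, the set $\mathcal T=\{\beta E\le T\}$ has $\pi(\mathcal T)\ge\frac34$. The least number $k$ of thermal cells that cover $\mathcal T$ satisfies*

$$c\min\{m,\beta^p\}\le k\le C\min\{m,\beta^p\}.$$

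**Proof Outline (Full proof in Appendix C).** Parts (a) and (b) combine Theorems 2 and 3 with a bound on how much $m$ features can reconstruct. For (c), we distribute the $m$ dimensions of the encoder over $\mathcal M$. Stability places at least half of them in $\mathcal T$. Unless the agents cover everything, the cells of $\mathcal T$ hold only a bounded number each on average.

**Implication.** Uniformly over stable representations, the total variation distance between $\pi$ and $\mu$ tends to $0$ as $\beta/\beta_m\to0$ and to $1$ as $\beta/\beta_m\to\infty$. In the second regime the agents measure a median error of order $1/\beta$. The median error on the data manifold is at least $c/\beta_m$, so their measurement understates it by an unbounded factor.

**Corollary 5 (Every Stable Representation Is Nearly Optimal).** *If $\nu<1$, every stable $P$ of rank $m$ satisfies*

$$cv\le Z(P)\le\sup_{\operatorname{rank}P'=m}Z(P')\le Cv,\qquad c\delta\le\int E\,d\pi\le C\delta,\qquad \Big|\mathrm{KL}(\pi\|\mu)-\log\frac1v\Big|\le C .$$

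## 5 Discussion and Limitations

Local sampling and local plasticity produce global coverage when the encoder has enough rank to resolve the whole manifold to precision $1/\beta$. With much less rank, the agents keep that precision and give up territory. At large width, the exceptions form a null set of initial conditions.

The encoders are nonlinear in the input and linear in the trained parameters, so learned hidden layers are not covered. The dynamical statement concerns the averaged flow with shared weights and gives no rate in time or width. The transition is located up to constants, and we do not determine whether the occupied cells are adjacent or scattered. Finally, Corollary 5 needs some restriction on $\nu$. For $\nu>1$ and $m=1$, the map $\Phi$ is bi-Lipschitz, so $Z\le C\beta^{-d/2}$, which is $o(v)$ as $\beta\to\infty$.

## A Limits of the Averaged Flow

We prove Theorem 1 using two published results.

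- Every trajectory of an analytic gradient flow on a compact analytic Riemannian manifold converges to a critical point [19].
- For a $C^1$ diffeomorphism, the points whose orbits converge to a fixed point at which the differential has an eigenvalue of modulus greater than one form a null set [20].

**Step 1: Gradient structure.** Let $F_n(\mathbf W)$ be $\beta^{-1}$ times the logarithm of the normalizing constant in (4). It is analytic, and symmetry of $\Gamma_n$ gives $\nabla F_n=\mathbf W\Sigma_{\mathbf W}$. The right side of (5) is the orthogonal projection of this gradient onto the tangent space of $\{\mathbf W\mathbf W^T=\mathbf I\}$.

Apply the first result to the flow and the second to its time-one map. Almost every trajectory converges to a critical point $\mathbf W_n$ with nonpositive Hessian.

Write $\pi_n$ and $\widehat\pi_n$ for its measures. Let $u$ lie in its row space, let $w$ be orthogonal to that space, and put $f=u\cdot\Phi_n$ and $h=w\cdot\Phi_n$. The rotation used in (2) gives $\int fh\,d\pi_n=0$ and

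$$\beta\iint\Big(\frac{f(x)h(x)+f(y)h(y)}2\Big)^2d\widehat\pi_n\le\|w\|^2\int f^2d\pi_n-\|u\|^2\int h^2d\pi_n .\tag{A.1}$$

In particular, the row space is spanned by $m$ leading eigenvectors of $\Sigma_n=\Sigma_{\mathbf W_n}$.

**Step 2: A common Hilbert space.** Fix a finite net $(x_j)$ in $\mathcal M$. The Gram matrices $G_n$ of $(\Phi_n(x_j))$ converge to the Gram matrix $G$ of $(\Phi(x_j))$. This matrix is invertible because $\mathcal H$ contains all smooth functions.

The vectors $\sum_l(G_n^{1/2}G^{-1/2})_{jl}\Phi(x_l)$ have Gram matrix $G_n$ and converge to $\Phi(x_j)$. Since $\mathcal H$ is infinite dimensional, some linear isometry $J_n:\mathbb R^n\to\mathcal H$ sends the vectors $\Phi_n(x_j)$ to them. Uniform convergence of the kernels gives

$$\limsup_n\sup_x\|J_n\Phi_n(x)-\Phi(x)\|\le2\sup_x\min_j\|\Phi(x)-\Phi(x_j)\|.$$

Refining the net slowly, we may assume that $\mathbb R^n\subset\mathcal H$ and $\Phi_n\to\Phi$ uniformly. The relations of Step 1 remain true for every $w\in\mathcal H$ orthogonal to the row space, since a component orthogonal to $\mathbb R^n$ only increases $\|w\|$.

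**Step 3: Passage to the limit.** Along a subsequence, $\pi_n$ converges weakly to a measure $\pi'\ge e^{-\beta/2}\mu$. Then $\Sigma_n$ converges in norm to $\int\Phi\otimes\Phi\,d\pi'$, which is compact and injective. The $m$ leading eigenvalues of $\Sigma_n$ therefore have positive limits, and the corresponding unit eigenvectors are precompact.

Along a further subsequence, the row-space projections $P_n$ converge in norm to a projection $P$ of rank $m$. The errors converge uniformly, and by (4) the measures $\widehat\pi_n$ converge to the diagonal copy of $\pi$. For unit $f\in\operatorname{Ran}P$ and $h\in\ker P$, apply Step 1 with $u=P_nf$ and $w=(I-P_n)h$. The limit is (3). ∎

## B Stability, Precision and Propagation

### B.1 Local Structure of Sobolev Features

Fix $r_0\le1$ smaller than one third of the injectivity radius. For $r\le1$ we have $\mu(B(x,r))\asymp r^d$. For $L\ge1$, a ball of radius $Lr$ contains at most $CL^d$ points that are $r$-separated, so it is covered by $CL^d$ balls of radius $r$.

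A *polynomial* on a ball means one of degree at most $\lfloor\nu\rfloor$ in normal coordinates at its center. Let $N_0$ be the dimension of the space of scalar polynomials. Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$, and put $\phi_{x,r}=\chi(d_{\mathcal M}(x,\cdot)/r)$.

**Lemma B.1 (Local Estimates).** *Let $r\le r_0$ and $B=B(x,r)$.*

*(a) There is an $\mathcal H$-valued polynomial $Q_B$ with $\|\Phi-Q_B\|\le Cr^\nu$ on $B$. In particular, $\Phi$ is continuous, and it is $\nu$-Hölder if $\nu<1$.*

*(b) If the points $x_j$ are $4r$-separated, then $\|\sum_j\alpha_j\phi_{x_j,r}\|^2\le Cr^{-2\nu}\sum_j\alpha_j^2$.*

*(c) If $A\subset B$ and $\mu(A)\ge\theta r^d$, then every $h\in\mathcal H$ satisfies*

$$\sup_Bh^2\le C_\theta\Big(r^{-d}\int_Ah^2\,d\mu+r^{2\nu}\|h\|^2\Big).$$

**Proof.** (a) Transfer $h\in\mathcal H$ to $\mathbb R^d$ using the normal chart and a fixed cutoff equal to one on $B(x,r_0)$. Split it at frequency $1/r$ as $h_{\rm lo}+h_{\rm hi}$. With $j=\lfloor\nu\rfloor+1>\nu$, the Cauchy–Schwarz inequality in Fourier space gives

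$$\|h_{\rm hi}\|_\infty\le Cr^\nu\|h\|,\qquad\|\nabla^jh_{\rm lo}\|_\infty\le Cr^{\nu-j}\|h\|.$$

The Taylor polynomial of $h_{\rm lo}$ therefore approximates $h$ on $B$ within $Cr^\nu\|h\|$. Its coefficients are bounded linear functionals of $h$, and their Riesz representatives define $Q_B$.

(b) The bumps have disjoint supports up to their boundaries. For each integer $l\ge0$, the squared $H^l$ norm of the sum is thus at most $C_lr^{d-2l}\sum\alpha_j^2$. Interpolate to $l=\nu+d/2$.

(c) Rescale $B$ to the unit ball. Polynomials $q$ with $\sup|q|=1$ form a compact family and have null zero sets. The measure of $\{|q|<\epsilon\}$ therefore tends to zero uniformly as $\epsilon\to0$. It follows that $\sup_Bq^2\le C_\theta r^{-d}\int_Aq^2d\mu$. Apply this to $q=\langle h,Q_B\rangle$ and use (a). ∎

**Lemma B.2 (Capacity of an Encoder).**

*(a) For every projection of rank $m$ and every $t>0$, the set $\{E\le t\}$ is covered by $Cm$ balls of radius $t^{1/(2\nu)}$. Hence $\mu\{E\le t\}\le Cmt^p$.*

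*(b) For every $j\ge0$, some projection of rank at most $j$ has $\sup E\le C(j+1)^{-1/p}$.*

**Proof.** (a) Put $r=Lt^{1/(2\nu)}$, with $L$ a large constant. If $r>r_0$, a bounded number of balls suffices. Otherwise choose a maximal $4r$-separated subset $x_1,\dots,x_N$ of $\{E\le t\}$. By Lemma B.1(b),

$$|\alpha|^2=\Big\langle\sum_j\alpha_j\phi_{x_j,r},\sum_j\alpha_j\Phi(x_j)\Big\rangle\le Cr^{-\nu}|\alpha|\,\Big\|\sum_j\alpha_j\Phi(x_j)\Big\|.$$

For $L$ large, the Gram matrix of the vectors $\Phi(x_j)$ is therefore at least $2t\mathbf I$. The Gram matrix of their residuals is positive semidefinite and differs from it by a matrix of rank at most $m$. Taking its trace gives

$$Nt\ge\sum_jE(x_j)\ge2t(N-m).$$

Hence $N\le2m$. The balls $B(x_j,4r)$ cover the set, and we subdivide them.

(b) Cover $\mathcal M$ by at most $j/N_0$ balls of radius $Cj^{-1/d}$, and project onto the span of the coefficients of their polynomials $Q_B$. For bounded $j$, use $E\le1$. ∎

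### B.2 Consequences of Stability

From now on $P$ is stable. Write

$$R(x)=(I-P)\Phi(x),\qquad \omega=Z\pi=e^{-\beta E/2}\mu,\qquad \Lambda=\sup_{h\in\ker P,\ \|h\|=1}\int h^2d\omega>0 .$$

Note that $E(x)$ is the supremum of $h(x)^2$ over unit $h\in\ker P$. Also, $|\sqrt{E(x)}-\sqrt{E(y)}|\le\|\Phi(x)-\Phi(y)\|$.

By (3), $\operatorname{Ran}P$ and $\ker P$ are orthogonal in $L^2(\omega)$, and $P$ projects onto $m$ leading eigenvectors of $\int\Phi\otimes\Phi\,d\omega$. In particular,

$$\int(P\phi)^2d\omega\le\int\phi^2d\omega\quad(\phi\in\mathcal H),\qquad \Lambda\|f\|^2\le\int f^2d\omega\quad(f\in\operatorname{Ran}P).\tag{B.1}$$

Moreover,

$$\int E\,d\pi\le Cm^{-1/p},\qquad \Lambda\le Cm^{-1-1/p}.\tag{B.2}$$

The first bound follows from Lemma B.2(b), because $P$ minimizes the mean error under the fixed measure $\pi$. For the second, let $\lambda_i$ be the eigenvalues of $\int\Phi\otimes\Phi\,d\mu$ in decreasing order. Since $\omega\le\mu$, we have $\Lambda\le\lambda_{m+1}$. With $j=\lfloor m/2\rfloor$, Lemma B.2(b) gives $(m+1-j)\lambda_{m+1}\le\sum_{i>j}\lambda_i\le C(j+1)^{-1/p}$.

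For $0<t\le1$, put $r_t=\kappa t^{1/(2\nu)}$. The constant $\kappa\le r_0$ is chosen so that $\|\Phi-Q_B\|^2\le t/2$ on every ball $B$ of radius $r_t$. Put also $A_t=\{t\le E\le4t\}$.

**Lemma B.3 (Cell Inequalities).** *If $A\subset\{E\ge t\}$ lies in a ball $B$ of radius $r_t$, then*

$$t\,\omega(A)\le2N_0\Lambda,\tag{B.3}$$

$$\int_Af^2d\omega\le\frac{2N_0}{\beta t}\int f^2d\omega\qquad(f\in\operatorname{Ran}P).\tag{B.4}$$

**Proof.** Let $V\subset\ker P$ be the span of the coefficients of $(I-P)Q_B$. It has an orthonormal basis $(h_j)$ with at most $N_0$ elements. On $B$, the squared distance from $R(y)$ to $V$ is at most $t/2$. Hence, for $y\in A$,

$$\sum_jh_j(y)^2=\sum_j\langle h_j,R(y)\rangle^2\ge E(y)-\frac t2\ge\frac t2 .$$

Now sum over $j$ the bounds $\int h_j^2d\omega\le\Lambda$ and $\beta\int f^2h_j^2d\omega\le\int f^2d\omega$. The second of these comes from (3). ∎

### B.3 Proof of Theorem 2

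The first assertion is in (B.2).

**Step 1: Small error levels.** By Lemma B.1(b), there are constants $L\ge1$ and $t_0\in(0,1]$ such that $\phi=\phi_{x,Lr_t}$ has $\|\phi\|^2\le1/(16t)$ for all $x$ and all $t\le t_0$. Put $f=P\phi$. For $y\in A_t\cap B(x,r_t)$,

$$f(y)=1-\langle\phi,R(y)\rangle\ge1-\frac{2\sqrt t}{4\sqrt t}=\frac12 .$$

By (B.4) and (B.1),

$$\frac14\,\omega\big(A_t\cap B(x,r_t)\big)\le\frac{2N_0}{\beta t}\int\phi^2d\omega\le\frac{2N_0}{\beta t}\,\omega\big(B(x,2Lr_t)\big).$$

Sum over a maximal $r_t$-separated set of centers. The enlarged balls have bounded overlap, so $\pi(A_t)\le C/(\beta t)$ for $t\le t_0$.

**Step 2: Large error levels.** Cover $\mathcal M$ by a bounded number of balls of radius $r_{t_0/4}$. For any nonzero $f\in\operatorname{Ran}P$, (B.4) gives

$$\int_{\{E\ge t_0/4\}}f^2d\omega\le\frac {C_0}\beta\int f^2d\omega .$$

If $\beta>C_0$, it follows that $E<t_0/4$ somewhere. By uniform continuity of $\Phi$, we then have $E\le t_0/2$ on a ball of fixed radius. Thus $Z\ge ce^{-\beta t_0/4}$, and

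$$\pi\{E\ge t_0\}\le Ce^{-\beta t_0/4}\le C/\beta.$$

For $\beta\le C_0$, the bound $C/\beta$ is trivial.

**Step 3: Summation.** The set $\{E\ge t\}$ is covered by $\{E\ge t_0\}$ and the sets $A_{4^jt}$ with $j\ge0$ and $4^jt\le t_0$. Summing proves the theorem for $t\le1$. For $t>1$ the set is empty. ∎

### B.4 Proof of Theorem 3

We first show that $\beta E\le1$ everywhere. This is automatic for $\beta\le1$, so let $\beta>1$. Put $\ell=a\beta^{-1/(2\nu)}$, with $5a\le r_0$. Three small constants $a,\tau,\eta$ will be chosen, in that order.

**Step 1: An accurate ball.** Put $F=\{\beta E\le\eta\}$ and $G=\{\beta E<1\}$. The hypothesis gives $e^{-1/2}\mu(G)\le Z\le2\mu(F)$, so $\mu(G)\le4\mu(F)$.

For $x\in F$, let $r(x)=\min\{\ell,\operatorname{dist}(x,\mathcal M\setminus G)\}$. The Vitali covering lemma selects disjoint balls $B(x,r(x))\subset G$ whose fivefold enlargements cover $F$. At least one of them, $B=B(x,r)$, must satisfy

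$$\mu(F\cap5B)\ge\tfrac14\mu(B).\tag{B.5}$$

Apply Lemma B.1(c) on $5B$, with $A=F\cap5B$, to each unit $h\in\ker P$. Since $h^2\le\eta/\beta$ on $A$, we obtain $\beta E\le C(\eta+a^{2\nu})<1$ on $5B$, once $a$ and $\eta$ are small. Hence $5B\subset G$. By the definition of $r(x)$, this forces $r=\ell$.

**Step 2: A retained feature of small variance.** By (B.5), for $\tau$ small the set $F\cap5B$ contains $N_0+1$ points $x_j$ that are $4\tau\ell$-separated. Choose a unit vector $\alpha$ with $\sum_j\alpha_jq(x_j)=0$ for every polynomial $q$ on $5B$. Put $\phi=\sum_j\alpha_j\phi_{x_j,\tau\ell}$ and $f=P\phi$.

For $\eta$ small, Lemma B.1(b) gives

$$\sum_j\alpha_jf(x_j)=1-\Big\langle\phi,\sum_j\alpha_jR(x_j)\Big\rangle\ge1-C(\tau a)^{-\nu}\sqrt\eta\ge\frac12 .$$

The same sum equals $\langle f,\sum_j\alpha_j(\Phi-Q_{5B})(x_j)\rangle$, which is at most $C\ell^\nu\|f\|$. Hence $\|f\|^2\ge c\beta$. By (B.1),

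$$\Lambda\|f\|^2\le\int\phi^2d\mu\le C(\tau\ell)^d.$$

Therefore

$$\beta\Lambda\le C\tau^d\ell^d,\tag{B.6}$$

with $C$ independent of $a$, $\tau$ and $\eta$.

**Step 3: Propagation.** Suppose that $\beta E\le1$ on a ball $B(y,\ell)$. Every unit $h\in\ker P$ then has $\int_{B(y,\ell)}h^2d\mu\le e^{1/2}\Lambda$. By Lemma B.1(c) and (B.6), on $B(y,2\ell)$ we have

$$\beta E\le C\big(\beta\Lambda\ell^{-d}+\beta\ell^{2\nu}\big)\le C\big(\tau^d+a^{2\nu}\big)\le1,$$

once $a$ and $\tau$ are small. The property thus passes from the center $y$ to every center within distance $\ell$ of it. It holds at $x$ by Step 1. Since $\mathcal M$ is connected, $\beta E\le1$ everywhere.

**Step 4: The optimal rate.** Now let $\beta>0$ be arbitrary. Since $\beta E\le1$ on $\mathcal M$, (B.2) gives $\int h^2d\mu\le Cm^{-1-1/p}$ for every unit $h\in\ker P$. Apply Lemma B.1(c) with $A=B$ and $r=r_0m^{-1/d}$. This yields $E\le Cm^{-1/p}$ everywhere. ∎

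## C Feature Counting and the Coverage Law

### C.1 Where the Features Are

Let $\psi_1,\dots,\psi_m$ be a basis of $\operatorname{Ran}P$ that is orthonormal in $L^2(\omega)$. Define

$$\mathfrak n(A)=\sum_i\int_A\psi_i^2\,d\omega .$$

This measure does not depend on the basis and has total mass $m$. Let $\sigma(A)\le1$ be the supremum of $\int_Af^2d\omega$ over $f\in\operatorname{Ran}P$ with $\int f^2d\omega=1$.

**Lemma C.1 (Local Count).** *If $A$ lies in a ball $B$ of radius $r\le r_0$, then*

$$\mathfrak n(A)\le N_0\,\sigma(A)+Cr^{2\nu}\,\omega(A)/\Lambda .$$

**Proof.** Let $V$ consist of those $f\in\operatorname{Ran}P$ that are orthogonal in $\mathcal H$ to the coefficients of $Q_B$. Its codimension is at most $N_0$. Choose the $\psi_i$ to include a basis of $V$. The remaining ones contribute at most $N_0\sigma(A)$.

For $y\in B$, Lemma B.1(a) and (B.1) give

$$\sum_{\psi_i\in V}\psi_i(y)^2=\sup\Big\{f(y)^2:\ f\in V,\ \int f^2d\omega\le1\Big\}\le\frac{Cr^{2\nu}}\Lambda .$$

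Integrate over $A$. ∎

**Lemma C.2 (Most Features Lie in the Territory).** *For $T\ge1$,*

$$\mathfrak n\{\beta E\ge T\}\le CmT^{-1/(1+p)}.$$

**Proof.** Let $1/\beta\le t\le1$. By Lemma B.2(a), $A_t$ is covered by $Cm$ balls of radius $r_t$. Hence (B.3) gives $t\,\omega(A_t)\le Cm\Lambda$.

For $0<u\le1$, partition $A_t$ into $Cmu^{-d}$ pieces, each lying in a ball of radius $ur_t$. By (B.4), each piece has $\sigma\le2N_0/(\beta t)$. Summing Lemma C.1 over the pieces gives

$$\mathfrak n(A_t)\le\frac{Cmu^{-d}}{\beta t}+Cu^{2\nu}\frac{t\,\omega(A_t)}\Lambda\le Cm\Big(\frac{u^{-d}}{\beta t}+u^{2\nu}\Big).$$

The choice $u^{d+2\nu}=1/(\beta t)$ yields $\mathfrak n(A_t)\le Cm(\beta t)^{-1/(1+p)}$. Sum over the levels $t=4^jT/\beta\le1$. ∎

### C.2 Proof of Theorem 4

**Part (a).** If $\beta\le c\beta_m$, then (B.2) and Markov's inequality give $\pi\{\beta E\le\eta\}\ge\frac12$. Theorem 3 yields $\sup E\le C/\beta_m$. Consequently,

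$$\Big|\log\frac{d\pi}{d\mu}\Big|\le\frac\beta2\sup E\le \frac{C\beta}{\beta_m} .$$

Since $P$ minimizes the mean error under $\pi$, changing measure twice gives the comparison with kernel PCA.

**Part (b).** The two bounds of Theorem 2 give $\pi\{E>t\delta\}\le C/t$. The volume bound is Lemma B.2(a).

For the lower bound there are two cases. If $\pi\{\beta E\le\eta\}<\frac12$, then $\pi\{E\ge\eta\delta\}\ge\frac12$. Otherwise Theorem 3 gives $\pi\le e^{1/2}\mu$, and Lemma B.2(a) gives $\pi\{E\le c/\beta_m\}\le\frac12$ for small $c$.

**Part (c).** By Theorem 2 and Lemma C.2, we can fix $T\ge1$ so that $\pi(\mathcal T)\ge\frac34$ and $\mathfrak n(\mathcal T)\ge m/2$. The upper bound on $k$ follows from Lemma B.2(a) and the fact that $C\beta^p$ cells cover $\mathcal M$.

If $\pi\{\beta E\le\eta\}\ge\frac12$, Theorem 3 gives $\mathcal T=\mathcal M$, so $k\ge c\beta^p$.

Otherwise $\omega\{\eta<\beta E\le T\}\ge Z/4$. Partition $\mathcal T$ into at most $Ck$ pieces, each lying in a ball of radius $r_{\eta/\beta}$. Apply (B.3) with $t=\eta/\beta$ to the part of each piece on which $\beta E>\eta$. This gives

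$$Z\le Ck\beta\Lambda .$$

Lemma C.1, summed over the same pieces, now yields

$$\frac m2\le\mathfrak n(\mathcal T)\le Ck+\frac{CZ}{\beta\Lambda}\le Ck .\qquad∎$$

### C.3 Proof of Corollary 5

For any projection $P'$ of rank $m$, with error $E'$, Lemma B.2(a) gives

$$Z(P')\le\int e^{-\beta E'/4}d\mu=\int_0^\infty e^{-u}\,\mu\{E'\le4u/\beta\}\,du\le Cv .\tag{C.1}$$

For the lower bound on $Z(P)$, the case $\beta\le1$ follows from $Z\ge e^{-1/2}$. If $\beta>1$, choose a maximal $\beta^{-1/(2\nu)}$-separated subset of $\mathcal T$. It has at least $k$ points, and the balls of radius $\frac12\beta^{-1/(2\nu)}$ about them are disjoint. Since $\nu<1$, the function $\sqrt E$ is uniformly $\nu$-Hölder, so $\beta E\le C$ on these balls. By Theorem 4(c),

$$Z(P)\ge ck\beta^{-p}\ge cv .$$

The inequality $\beta Ee^{-\beta E/2}\le Ce^{-\beta E/4}$ and (C.1) now give $\beta\int E\,d\pi\le C$. Together with (B.2) and Theorem 4(b), this shows that $\int E\,d\pi\asymp\delta$. Finally,

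$$\mathrm{KL}(\pi\|\mu)=-\log Z(P)-\frac\beta2\int E\,d\pi=\log\frac1v+O(1).\qquad∎$$
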